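# A Cube-Root Barrier for Sparsistency of the Edge Lasso on Symmetric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On some graphs the edge lasso recovers the pieces of a signal exactly at nearly the signal-to-noise ratio (SNR) needed by an oracle. In the example of Sharpnack, Rinaldo and Singh, the pieces can be read off the graph before any data arrive. They asked whether the edge lasso can dominate both edge thresholding and a priori graph cuts. We show that it can, and we find the best possible rate over edge-transitive graphs, where no edge can be singled out in advance.

Under independent Gaussian noise, exact sign recovery of any two-valued signal on any connected edge-transitive graph with $n$ vertices requires an SNR of order at least $(\log n)^{1/6}n^{-1/3}$. This holds even if the edge lasso is tuned with knowledge of the signal and the noise. We construct edge-transitive graphs and signals that attain this rate.

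More generally, suppose that a two-valued signal on a connected graph has $k$ pieces, and that the automorphism orbit of each boundary edge contains at least a fraction $\theta$ of all edges. Then the edge lasso requires an SNR of order at least
$$\max\Big\{\Big(\frac{k\log k}{n}\Big)^{1/2},\ \Big(\frac{\theta\,k\log k\,\sqrt{\log n}}{n}\Big)^{1/3}\Big\}.$$
For even $k$ and $\theta\le 1/2$, suitable graphs attain this bound, including its logarithmic factors.

## 1 Introduction

We study how weak a piecewise constant signal can be if the edge lasso is to locate its jumps exactly. Let $G=(V,E)$ be a finite connected simple graph with $n$ vertices. The data are
$$y=\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),$$
where $\beta\in\mathbb R^V$ is not constant. With $D$ an oriented incidence matrix of $G$, the edge lasso, also called the graph fused lasso or total variation denoising, is
$$\hat\beta_\lambda=\operatorname*{arg\,min}_{b\in\mathbb R^V}\ \tfrac12\|y-b\|_2^2+\lambda\|Db\|_1 .$$

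Sharpnack, Rinaldo and Singh [10] showed that this estimator can succeed at an SNR of order $\sqrt{(\log n)/|A|}$, where $|A|$ is the size of a piece. This is close to the rate of an oracle that averages over the true pieces. Their example, the nested complete graph, consists of cliques joined by a perfect matching. The matching is the boundary of the signal, and it is visible in the graph. They asked whether the edge lasso can outperform both the thresholding of edge differences and a cut of the graph made in advance. We also ask how much of the oracle rate survives when the graph does not reveal the boundary.

Later work on exact recovery includes results for the path [8, 9] and for a class of trees [7]. Flow conditions for the accuracy of a related estimator appear in [5]. Estimation error is studied in [4] and, vertex by vertex on the planar grid, in [14]. Limits on approximate localization over general graphs are given in [13]. The obstructions to exact recovery in [10] come from a single vertex with at least as many neighbors outside its piece as inside. To our knowledge, no earlier result gives a lower bound polynomially above the oracle rate for all edge-transitive graphs, or for all vertex-transitive graphs of bounded degree.

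We need some terminology. The **boundary** $\mathcal B$ is the support of $D\beta$, and the **pieces** are the components left after deleting $\mathcal B$. A piece is a **peak** if all its outside neighbors have smaller signal, and a **trough** if they all have larger signal. Let $k\ge2$ be the total number of peaks and troughs, and let $\Delta=\max\beta-\min\beta$. If $\beta$ takes two values with gap $\delta$, then $k$ is the number of pieces, $\Delta=\delta$, and the SNR is $\delta/\sigma$.

**Definition 1.1.** The value $\lambda>0$ *succeeds* if $\operatorname{sign}(D\hat\beta_\lambda)=\operatorname{sign}(D\beta)$. Along a sequence of problems, the edge lasso is *sparsistent* if some deterministic sequence of values $\lambda$ succeeds with probability tending to one.

**Definition 1.2.** Let $\Gamma$ be the automorphism group of $G$. The *orbit fraction* of the boundary is
$$\theta=\min_{e\in\mathcal B}\frac{|\Gamma e|}{|E|}.$$

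A deterministic rule that sees only the unlabeled graph must select a union of edge orbits. To include even one boundary edge, it must select at least a fraction $\theta$ of all edges. On an edge-transitive graph, $\theta=1$. On the nested complete graph with cliques of size $p\ge3$, the matching has $\theta=1/p$.

Our results are expressed through
$$r(n,k,\theta)=\max\Big\{\Big(\frac{k\log k}{n}\Big)^{1/2},\ \Big(\frac{\theta\,k\log k\,\sqrt{\log n}}{n}\Big)^{1/3}\Big\}.\tag{1}$$
The first term is the oracle rate for $k$ pieces of equal size. Theorem 5.1 shows that sparsistency requires $\Delta/\sigma\ge c\,r(n,k,\theta)$, for every connected graph and every nonconstant signal. Theorems 5.4 and 5.5 give matching examples for $\theta=1$ with $k=2$, and for $\theta\le1/2$ with any even $k$. Table 1 summarizes the edge-transitive case.

| Procedure | SNR for exact recovery |
|---|---|
| Edge thresholding, with or without an a priori cut | cannot tend to zero |
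| Edge lasso, slabs in the 3D torus | $\omega(n^{-1/3}\log n)$ suffices |
| Edge lasso, best graph and signal | threshold of order $n^{-1/3}(\log n)^{1/6}$ |
| Oracle that knows the pieces | threshold of order $n^{-1/2}$ |

*Table 1: Signals with two pieces of equal size, in unknown position, on edge-transitive graphs.*

The lower bound rests on a deterministic result, Theorem 4.1. It finds a subset that can be removed from a piece so cheaply that the noise will detach it. The proof adapts two classical tools for perimeter minimizers, De Giorgi's density iteration and comparison with a sliding barrier (see [6] for background). It also uses averaging over automorphisms, as in the isoperimetric bounds of Babai and Szegedy [1], and the monotonicity of submodular minimizers [12]. DeVos and Mohar [3] describe sets with small boundary in vertex-transitive graphs, but we do not need a structure theorem of that kind.

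### 1.1 Mathematical Preliminaries

For disjoint $S,S'\subseteq V$, let $E(S,S')$ be the number of edges between them. Let $\partial S$ be the set of edges with exactly one end in $S$. We write $\epsilon(S)=\sum_{v\in S}\epsilon_v$ and $\bar\epsilon_S=\epsilon(S)/|S|$. The degree of $v$ is $d_v$.

For a nonempty set $A$, put $h_A=|\partial A|/|A|$. The **slack** of $C\subseteq A$ is
$$g_A(C)=|\partial(A\setminus C)|-h_A|A\setminus C|=E(C,A\setminus C)-E(C,V\setminus A)+h_A|C|.\tag{2}$$
It vanishes at $C=\emptyset$ and at $C=A$.

A *flow* is an antisymmetric function on ordered pairs of adjacent vertices. Its divergence at $v$ is the net outflow from $v$. We identify $z\in\mathbb R^E$ with the flow whose divergence is $D^\top z$.

The letter $c$ denotes a positive universal constant that may change between occurrences. We write $a_n=\omega(b_n)$ if $a_n/b_n\to\infty$. For independent standard normal variables $Z_1,\dots,Z_j$, we will use
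$$\mathbb P\{\max_iZ_i\le t\}\ge\tfrac45\quad\Longrightarrow\quad t\ge c\sqrt{\log(2j)}.\tag{3}$$
Indeed, the hypothesis gives $t\ge0.8$ and $\mathbb P\{Z_1>t\}\le1/(4j)$, and the Gaussian tail lower bound then gives (3).

## 2 A Priori Cuts

The question in [10] does not come with a formal definition of an a priori cut, so we adopt the following one. Choose $\mathcal K\subseteq E$ and a threshold $\tau\ge0$ without seeing the data. Delete $\mathcal K$ and average $y$ over each remaining component. Report the edges across which these averages differ by more than $\tau$. The choice $\mathcal K=E$ is edge thresholding.

**Proposition 2.1.** *Let $G$ be edge-transitive, and let $\beta$ be two-valued with $\mathcal B\ne E$. For every $\mathcal K$ and $\tau$, some image of $\beta$ under $\Gamma$ has its boundary recovered with probability at most $1/2+\delta/\sigma$.*

*Proof.* Only edges of $\mathcal K$ can be reported. If $\mathcal K\ne E$, some image of $\mathcal B$ contains an edge outside $\mathcal K$, and that image is never recovered. If $\mathcal K=E$, take one edge in $\mathcal B$ and one outside it. The laws of their absolute observed differences are within $\delta/\sigma$ in total variation. The probabilities of classifying the two edges correctly therefore sum to at most $1+\delta/\sigma$. □

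The edge lasso commutes with automorphisms, so it has the same success probability on all images of $\beta$. Sparsistency at vanishing SNR on an edge-transitive graph thus dominates both competitors.

## 3 The Edge Lasso

The optimality conditions [11] say that $\hat\beta=\hat\beta_\lambda$ if and only if some flow $z$ satisfies
$$y-\hat\beta=\lambda D^\top z,\qquad\|z\|_\infty\le1,\qquad z_e=\operatorname{sign}(D\hat\beta)_e\ \text{ whenever }(D\hat\beta)_e\ne0.\tag{4}$$
Summing (4) over subsets gives necessary conditions for success. This step is standard. Related cut identities appear in [10], and the signed edge count in (2) underlies the minmax formula of [2].

**Lemma 3.1.** *Suppose that $\lambda$ succeeds. The fitted value is $\beta_A+\bar\epsilon_A-\lambda h_A$ on a peak $A$, and $\beta_A+\bar\epsilon_A+\lambda h_A$ on a trough $A$. Moreover,*
$$|C|\bar\epsilon_A-\epsilon(C)\le\lambda g_A(C)\quad\text{for every peak }A\text{ and every }C\subseteq A,\tag{5}$$
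$$|\epsilon_u-\epsilon_v|\le\lambda(d_u+d_v)\quad\text{for all }u,v\text{ in a common piece}.\tag{6}$$

*Proof.* The fit is constant on each piece. The flow $z$ carries one unit out of a peak, or into a trough, along each of its boundary edges. Summing (4) over the piece gives the fitted values.

On a peak we therefore have $y_v-\hat\beta_v=\epsilon_v-\bar\epsilon_A+\lambda h_A$. The sum of these residuals over $A\setminus C$ is at most $\lambda|\partial(A\setminus C)|$, which is (5). Finally, $|y_v-\hat\beta_v|\le\lambda d_v$ gives (6). □

## 4 A Noiseless Obstruction

The left side of (5) has standard deviation of order $\sigma\sqrt{|C|}$ when $|C|\le|A|/2$. We therefore look for a set with small $g_A(C)^2/|C|$.

**Theorem 4.1.** *There are universal constants $c_0,K>0$ with the following property. Let $0<|A|\le n/2$, put $h=h_A$, and suppose that $g_A(C)\ge0$ for all $C\subseteq A$. Let $a>0$ be such that every edge of $\partial A$ has an orbit of at least $n/a$ edges. If $ah\le c_0$, then some $C\subseteq A$ satisfies*
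$$0<|C|\le|A|/2\qquad\text{and}\qquad\frac{g_A(C)^2}{|C|}\le K\,a\,h^3|A|.$$

For a slab in a torus one can take $C$ to be an outermost layer. Then $g_A(C)=h|C|$ and $|C|=h|A|/2$, which explains the third power of $h$. A general graph has no layers. We will instead slide a suitable set through the graph in small steps and take its first intersection with $A$.

For the rest of this section, assume the hypotheses of the theorem and fix
$$T=10^{11},\qquad\eta_0=10^{-13},\qquad c_0=\eta_0/(2T),\qquad K_1=10^{15}.$$
We have not tried to optimize these constants.

Call $S\subseteq V$ *admissible* if every edge of $\partial S$ has an orbit of at least $n/a$ edges. The set $A$ is admissible. Admissibility is preserved by unions, intersections, complements and automorphisms. With $\gamma$ uniform on $\Gamma$, define
$$p_S(v)=n\,\mathbb P\{v\in\gamma S\},\qquad w(S)=\max_vp_S(v),$$
$$\rho_S(u,v)=n\,\mathbb E\,|\mathbf 1_{\gamma S}(u)-\mathbf 1_{\gamma S}(v)|.$$
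On a vertex orbit $O$, the function $p_S$ equals $n|S\cap O|/|O|$. Its average over $V$ is $|S|$, so $|S|\le w(S)$. The function $\rho_S$ is a $\Gamma$-invariant pseudometric.

**Lemma 4.2.**

1. *If $f\ge0$ is a $\Gamma$-invariant function on $V$, then $\sum_{v\in S}f(v)\le w(S)\,n^{-1}\sum_{v\in V}f(v)$.*
2. *We have $\sum_{e\in E}\rho_S(e)=n|\partial S|$. If $S$ is admissible, then $\rho_S(e)\le a|\partial S|$ for every edge $e$.*
3. *For every vertex $u$ and vertex orbit $O$, some $x\in O$ satisfies $\rho_S(u,x)\le a|\partial S|$ for all admissible $S$.*
4. *If $S$ is admissible, then $\big|p_S(v)-|S|\big|\le a|\partial S|$ for every $v$.*

*Proof.* Part 1 follows from $\sum_Sf=\mathbb E\sum_{\gamma S}f=n^{-1}\sum_Vp_Sf$.

For part 2, use $\rho_S(e)=n|\partial S\cap\Gamma e|/|\Gamma e|$. For admissible $S$ this is at most $a|\partial S\cap\Gamma e|$.

For part 3, take a shortest path from $u$ to $O$. Automorphisms preserve graph distance to $O$, so the edges of this path lie in distinct orbits. Sum the last bound along the path.

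Since $|p_S(u)-p_S(x)|\le\rho_S(u,x)$, any two values of $p_S$ differ by at most $a|\partial S|$. This gives part 4. □

We now choose the scale at which to work. Put $\kappa(S)=\max\{Th,|\partial S|/|S|\}$, and let $F$ minimize $\kappa(S)^3|S|$ over nonempty admissible sets. Write
$$m=|F|,\qquad\kappa=\kappa(F),\qquad\eta=a\kappa.$$
The definition of $\kappa$ and comparison with $A$ give
$$Th\le\kappa,\qquad|\partial F|\le\kappa m,\qquad\kappa^3m\le T^3h^3|A|,\qquad m\le|A|.\tag{7}$$
If $S$ is admissible and $0<|S|<m$, then $\kappa(S)\ge\kappa\,(m/|S|)^{1/3}>Th$. Hence
$$|\partial S|\ge\kappa\,m^{1/3}|S|^{2/3}\qquad\text{for admissible }S\text{ with }|S|<m.\tag{8}$$
Lemma 4.2(4) also gives $0.9|A|\le p_A\le1.1|A|$.

The next two lemmas treat the case $\eta\le\eta_0$, in which $0.9m\le p_F\le1.1m$ as well. Define
$$\rho=\frac{\rho_F}{m}+\frac{T\rho_A}{|A|},\qquad B(x,s)=\{v:\rho(x,v)\le s\}.$$
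These balls are admissible, because $\rho$ vanishes on edges whose orbit has fewer than $n/a$ elements. By Lemma 4.2 and (7), every edge has $\rho$-length at most $2\eta$, every vertex is within $\rho$-distance $2\eta$ of every vertex orbit, and
$$\sum_{u\in S}\sum_{v\sim u}\rho(u,v)\le4\kappa\,w(S).\tag{9}$$

**Lemma 4.3.** *Suppose that $\eta\le\eta_0$.*

1. *For every $x$, we have $w(B(x,1/2))\le4m$.*
2. *Let $U\subseteq V$, $U_t=U\cap B(x,t)$ and $0\le s<s'$. Some $t\in[s,s']$ satisfies $E(U_t,U\setminus U_t)\le4\kappa\,w(U_{s'})/(s'-s)$.*
3. *There are a vertex orbit $O$ and a radius $t\le1/16$ such that $|\partial B(x,t)|\le K_1\kappa|B(x,t)|$ for all $x\in O$.*

*Proof.* (1) For $v\in B(x,1/2)$,
$$n\,\mathbb P\{x,v\in\gamma F\}\ge p_F(x)-\rho_F(x,v)\ge0.4m.$$
The sum of the left side over all $v$ in an orbit $O'$ is $p_F(x)|F\cap O'|\le1.21m^2|O'|/n$. Thus $n|B(x,1/2)\cap O'|/|O'|\le4m$.

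(2) An ordered pair of neighbors $(u,v)$ contributes to $E(U_t,U\setminus U_t)$ only when $\rho(x,u)\le t<\rho(x,v)$. This interval has length at most $\rho(u,v)$. Integrate over $t\in[s,s']$ and apply (9) to $U_{s'}$.

(3) Let $\tau=1000$. For each $\gamma\in\Gamma$, mark $\gamma F$ with probability $1-\exp(-\tau n/(m|\Gamma|))$, and mark $\gamma A$ with probability $1-\exp(-\tau Tn/(|A||\Gamma|))$. Make all these choices independently. The probability that no marked set separates $u$ from $v$ is $\exp(-\tau\rho(u,v))$.

Partition $F$ into classes of vertices that no marked set separates, and let $Q(v)$ be the class of $v$. The classes are admissible. By (9),
$$\mathbb E\sum_Q|\partial Q|\le|\partial F|+\tau\sum_{u\in F}\sum_{v\sim u}\rho(u,v)\le(1+4.4\tau)\kappa m.$$
By (8), with an extra term $m$ to cover the case $Q=F$,
$$\sum_{v\in F}\Big(\frac m{|Q(v)|}\Big)^{1/3}=\sum_Qm^{1/3}|Q|^{2/3}\le m+\frac1\kappa\sum_Q|\partial Q|.$$
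So some $x_0\in F$ has $\mathbb E(m/|Q(x_0)|)^{1/3}\le5\tau$. Jensen's inequality gives
$$\frac m{(5\tau)^3}\le\mathbb E|Q(x_0)|=\sum_{v\in F}\exp(-\tau\rho(x_0,v))\le|B(x_0,1/32)|+m\exp(-\tau/32).$$
It follows that $|B(x_0,1/32)|\ge10^{-12}m$. Parts 1 and 2, with $U=V$, give $t\in[1/32,1/16]$ such that
$$|\partial B(x_0,t)|\le512\kappa m\le K_1\kappa|B(x_0,t)|.$$
Take $O=\Gamma x_0$. □

The next lemma supplies a starting point for the slide. Averaging finds a ball in which $A$ is sparse. The hypothesis $g_A\ge0$ then forces $A$ to thin out toward the center.

**Lemma 4.4.** *If $\eta\le\eta_0$, then every vertex orbit contains a vertex $x$ with $|A\cap B(x,1/8)|\le\eta m$.*

*Proof.* Fix $x_0$ in the orbit. For $v\in B(x_0,1/2)$,
$$\mathbb P\{x_0\notin\gamma A,\ v\in\gamma A\}\le\frac{\rho_A(x_0,v)}n\le\frac1{4T}.$$
There are at most $4m$ such vertices, and $\mathbb P\{x_0\notin\gamma A\}\ge0.45$. Hence some $\gamma$ has $|\gamma A\cap B(x_0,1/2)|\le3m/T$. Put
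$$x=\gamma^{-1}x_0,\qquad A_t=A\cap B(x,t),\qquad M(t)=w(A_t)/m.$$
The function $M$ is nondecreasing, and $|A_t|\le3m/T$ for $t\le1/2$.

Let $0\le s<s'\le1/2$ and $P=9M(s')/(s'-s)$. Choose $t$ by Lemma 4.3(2) with $U=A$. Since $g_A(A_t)\ge0$, formula (2) gives
$$|\partial A_t|\le2E(A_t,A\setminus A_t)+h|A_t|\le\kappa mP.$$
By (8), $|A_t|\le mP^{3/2}$. Lemma 4.2(4) now yields
$$M(s)\le M(t)\le\min\{3/T,\,P^{3/2}\}+\eta P.\tag{10}$$

For $s=1/4$ and $s'=1/2$ we have $P\le144$, so $M(1/4)\le10^{-10}$. Define
$$\alpha_j=2^{-j}10^{-10},\qquad s_0=1/4,\qquad s_{j+1}=s_j-27\alpha_j^{1/3}.$$
The decrements sum to less than $1/8$. If $M(s_j)\le\alpha_j$ and $\alpha_j>\eta$, apply (10) with $s=s_{j+1}$ and $s'=s_j$. Then $P\le\alpha_j^{2/3}/3$, so
$$M(s_{j+1})\le\alpha_j\big(3^{-3/2}+\alpha_j^{2/3}/3\big)\le\alpha_{j+1}.$$
At the first $j$ with $\alpha_j\le\eta$, we obtain $M(1/8)\le M(s_j)\le\eta$. □

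*Proof of Theorem 4.1.* It suffices to find a nonempty $C\subseteq A$ with
$$g_A(C)\le(K_1+1)\kappa|C|,\qquad|C|\le\min\{\eta m/\eta_0,\ |A|/2\}.\tag{11}$$
Then $g_A(C)^2/|C|\le(K_1+1)^2a\kappa^3m/\eta_0$, and (7) finishes the proof.

**Case $\eta>\eta_0$.** Here $\kappa>\eta_0/a\ge2Th$, so $m\le|A|/8$ by (7). Let $C=A\cap\gamma F$, with $\gamma$ uniform on $\Gamma$. The bounds on $p_A$ give
$$\mathbb E|C|\ge0.9\,m|A|/n,\qquad\mathbb E\,E(C,A\setminus C)\le1.1\,|\partial F||A|/n.$$
Hence some $\gamma$ has $E(C,A\setminus C)<2\kappa|C|$. This $C$ is nonempty, has at most $m$ vertices, and satisfies $g_A(C)\le3\kappa|C|$. So (11) holds.

**Case $\eta\le\eta_0$.** Take $O$ from Lemma 4.3(3). The function
$$\Phi(S)=|\partial S|-K_1\kappa|S|$$
is submodular. Suppose that $W\subseteq W'$, and that $I$ and $I'$ minimize $\Phi$ over the subsets of $W$ and $W'$ respectively. Then
$$\Phi(I\cup I')\le\Phi(I')+\Phi(I)-\Phi(I\cap I')\le\Phi(I').$$
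Thus every $W$ has a largest minimizing subset, and this subset increases with $W$. For $x\in O$, let $I(x,s)$ be the largest minimizing subset of $B(x,s)$.

*Intersections with $A$ have small slack.* Let $I=I(x,s)$ and $C=A\cap I$. The inequality $\Phi(I)\le\Phi(I\setminus C)$ reads
$$E(C,V\setminus I)-E(C,I\setminus C)\le K_1\kappa|C|.$$
Since $A\setminus C\subseteq V\setminus I$ and $I\setminus C\subseteq V\setminus A$, formula (2) gives $g_A(C)\le(K_1+1)\kappa|C|$.

It remains to choose $x$ and $s$ with $0<|C|\le400\eta m$. This implies the size bound in (11), because $\eta\le\eta_0$ and $m\le|A|$.

*Choice of radius.* We have $I(\gamma x,s)=\gamma I(x,s)$, so $J(s)=|I(x,s)|$ does not depend on $x\in O$. For $s\ge1/16$, the ball $B(x,s)$ contains a nonempty set with $\Phi\le0=\Phi(\emptyset)$, by Lemma 4.3(3). Hence $I(x,s)\ne\emptyset$.

On $[1/16,1/8]$, the function $J$ is nondecreasing and at most $4m$. This interval contains at least $1/(100\eta)$ consecutive subintervals of length $6\eta$. We can therefore fix $s\in[1/16,\,1/8-6\eta]$ with
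$$J(s+6\eta)-J(s)\le400\eta m.\tag{12}$$

*The slide.* Lemma 4.4 gives $x\in O$ with $|A\cap I(x,s)|\le\eta m$. If this intersection is nonempty, we are done. Suppose that it is empty. Since $p_A>0$, the set $A$ meets every vertex orbit. Some translate $I(x',s)$, with $x'\in O$, therefore meets $A$.

Take a path in $G$ from $x$ to $x'$, and replace each interior vertex by a vertex of $O$ within $\rho$-distance $2\eta$. Consecutive terms of the resulting sequence are within $6\eta$ of each other. Choose consecutive terms $u,v$ such that $I(u,s)$ misses $A$ and $I(v,s)$ meets $A$. Since $B(v,s)\subseteq B(u,s+6\eta)$,
$$\emptyset\ne A\cap I(v,s)\subseteq I(u,s+6\eta)\setminus I(u,s).$$
By (12), the last set has at most $400\eta m$ vertices. □

## 5 Noisy Recovery

Three requirements compete. The penalty must be large enough to fuse individual vertices. Its bias must be small enough to keep peaks above troughs. It must also hold in place the set found in Theorem 4.1. Together they give our main lower bound.

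**Theorem 5.1.** *There is a universal $c>0$ such that, for every connected graph and every nonconstant signal,*
$$\mathbb P\{\text{some }\lambda>0\text{ succeeds}\}\ge\tfrac9{10}\qquad\Longrightarrow\qquad\frac\Delta\sigma\ge c\,r(n,k,\theta).$$

*Proof.* Rescale so that $\sigma=1$, and let $\mathcal R$ be the event that some $\lambda$ succeeds. Let $n'$ be the total number of vertices in peaks and troughs.

The $\lfloor k/2\rfloor$ smallest peaks and troughs each have at most $\min\{2n'/k,n/2\}$ vertices. After replacing $\beta$ by $-\beta$ if necessary, at least half of them are peaks. Call these $A_1,\dots,A_j$, where $j\ge\max\{1,k/6\}$. Put $h_i=h_{A_i}$, and order the peaks so that $h_1$ is largest.

From $A_i$, a descending chain of adjacent pieces leads to a trough $A_i'$. A successful fit also descends along this chain. By Lemma 3.1, every successful $\lambda$ satisfies
$$0<\lambda h_i<\Delta+\bar\epsilon_{A_i}-\bar\epsilon_{A_i'}.\tag{13}$$

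*The oracle term.* Let $i^*$ minimize $\bar\epsilon_{A_i}$. Given the noise on the peaks, $\bar\epsilon_{A'_{i^*}}\ge0$ with probability $1/2$. If also $\bar\epsilon_{A_{i^*}}\le-\Delta$, then (13) fails. Thus $\mathbb P\{\min_i\bar\epsilon_{A_i}\le-\Delta\}\le1/5$, and (3) gives
$$\Delta^2\ge c\,\frac{k\log k}{n'}.\tag{14}$$
This proves the bound for the first term of (1).

It also covers the second term in two cases. If $n'<2k$, then $\Delta^3\ge c(\log k)^{3/2}$, which suffices because $\sqrt{\log x}/x$ decreases for $x\ge2$. If $n'\le\sqrt n$, then $\Delta^3\ge c(k\log k)^{3/2}n^{-3/4}$, which again suffices. Assume from now on that $n'\ge2k$ and $n'>\sqrt n$.

*A cap on the penalty.* Put $\Lambda=\Delta/h_1$. Let $\mathcal C$ be the event that (5) and (6) hold for some $\lambda\in(0,\Lambda]$. This event depends only on the noise after centering within each piece. It is therefore independent of the event $\mathcal Z=\{\bar\epsilon_{A_1}\le\bar\epsilon_{A_1'}\}$, which has probability $1/2$. By (13) and Lemma 3.1, $\mathcal R\cap\mathcal Z\subseteq\mathcal C\cap\mathcal Z$. Hence
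$$\mathbb P(\mathcal C)\ge2\big(\tfrac9{10}-\tfrac12\big)=\tfrac45.$$

*Individual vertices.* Inside the peaks and troughs, form at least $(n'-k)/2\ge n'/4$ disjoint pairs of vertices, each pair within one piece. At least half of these pairs have $d_u+d_v\le16|E|/n'$. Their noise differences are independent, so (6) and (3) give $\Lambda|E|\ge c\,n'\sqrt{\log n}$. With $a=n/(\theta|E|)$, this reads
$$\frac\Lambda a\ge c\,\theta\,\frac{n'}n\sqrt{\log n}.\tag{15}$$

*Sets with small slack.* By (15), it remains to prove that
$$\Delta^3\ge c\,\frac\Lambda a\cdot\frac{k\log k}{n'}.\tag{16}$$
If $ah_1>c_0$, then $\Delta=\Lambda h_1>c_0\Lambda/a$. Multiplying by (14) gives (16).

Otherwise $ah_i\le c_0$ for every $i$. Each $g_{A_i}$ is nonnegative. If it were not, (5) would force a nondegenerate centered Gaussian variable to be negative on $\mathcal C$, contradicting $\mathbb P(\mathcal C)\ge4/5$. Every edge of $\partial A_i$ has an orbit of at least $\theta|E|=n/a$ edges. Theorem 4.1 therefore supplies sets $C_i\subseteq A_i$.

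The variables $X_i=|C_i|\bar\epsilon_{A_i}-\epsilon(C_i)$ are independent centered Gaussians, with variances $|C_i|(1-|C_i|/|A_i|)\ge|C_i|/2$. On $\mathcal C$, for every $i$,
$$\frac{X_i}{\sqrt{\operatorname{Var}X_i}}\le\big(2K\Lambda^2a\,h_i^3|A_i|\big)^{1/2}\le\Big(\frac{4K\,a\,\Delta^3n'}{\Lambda k}\Big)^{1/2}.$$
Now (3) gives (16). □

**Corollary 5.2.** *Suppose that $G$ is connected, $\beta$ is two-valued, and the probability that some $\lambda$ succeeds is at least $9/10$.*

*(a) If $G$ is edge-transitive, then $\delta/\sigma\ge c(\log n)^{1/6}n^{-1/3}$.*

*(b) If $G$ is vertex-transitive of degree $d$, then $\delta/\sigma\ge c\,r(n,k,1/d)$. In particular, $\delta/\sigma\le t\sqrt{(k\log k)/n}$ requires $d\ge c\,t^{-3}\sqrt{n/k}$.*

*Proof.* In (a), $\theta=1$. In (b), each edge orbit covers every vertex, so it contains at least $n/2$ of the $nd/2$ edges. Thus $\theta\ge1/d$. The last claim follows from the second term of (1) and $k\le n$. □

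### 5.1 Examples

All our examples have the following form. Let $H$ be a connected $d_H$-regular graph on $b\ge3$ vertices. Let $q\ge1$ and $N=kL$, with $k$ even and $L\ge2$. The graph $G(N,H,q)$ has vertices
$$(t,x,i)\in\mathbb Z_N\times V(H)\times\{1,\dots,q\}.$$
Vertices $(t,x,i)$ and $(t',x',i')$ are adjacent if $t=t'$ and $x\sim x'$ in $H$, or if $x=x'$ and $t'=t\pm1$. In words, we take the Cartesian product of a cycle with $H$ and replace each vertex by $q$ copies.

The vertices with a given $t$ form a *layer*. The *striped signal* alternates between $L$ layers of value $\delta$ and $L$ layers of value $0$. It has $k$ pieces of equal size. Within a piece, number the layers $1,\dots,L$, and let $\xi_t(x)=q^{-1}\sum_i\epsilon_{(t,x,i)}$.

As in [10], we prove success by exhibiting a dual witness. The remaining proofs are in Section 7.

**Lemma 5.3.** *Suppose that for each piece $A$ of the striped signal there are flows $\varphi_1,\dots,\varphi_L$ on $H$ and functions $W_0,\dots,W_L$ on $V(H)$ such that*
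$$\operatorname{div}\varphi_t+W_t-W_{t-1}=\xi_t-\bar\epsilon_A,\tag{17}$$
$$|\bar\epsilon_A|<\delta/4,\qquad\|W_t\|_\infty\le(\delta/4)\min\{t,L-t\},\tag{18}$$
$$\|\varphi_t\|_\infty+4\|\epsilon\|_\infty/d_H\le\delta L/8.\tag{19}$$
*Then $\lambda=\delta L/(8q)$ succeeds.*

### 5.2 Edge-Transitive Graphs

If $H$ is the $N$-cycle or the $N\times N$ torus, then $G(N,H,q)$ is edge-transitive.

**Theorem 5.4.** *Let $k=2$ and $N\to\infty$.*

*(a) Let $H$ be the $N\times N$ torus and $q=1$, so that $G$ is the three-dimensional torus. The edge lasso is sparsistent for the striped signal if $\delta/\sigma=\omega(n^{-1/3}\log n)$.*

*(b) Let $N$ be a power of two, let $H$ be the $N$-cycle, and let $q=\lceil N/\log N\rceil$. The edge lasso is sparsistent for the striped signal if*
$$\delta/\sigma=\omega\big((\log n)^{1/6}n^{-1/3}\big).$$

With Proposition 2.1, either part answers the question of [10] affirmatively. In part (a) the graph has degree six, and any two vertices are separated by some image of the signal. No two observations can therefore be pooled in advance. Part (b) shows that Corollary 5.2(a) is sharp, including the power of the logarithm.

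### 5.3 Other Orbit Fractions and Many Pieces

Taking $H$ to be complete interpolates between the cube-root rate and the oracle rate.

**Theorem 5.5.** *Let $k\ge2$ be even, $n_0\ge k$, and $0<\theta_0\le1/2$. There is a connected vertex-transitive graph with between $2n_0$ and $12n_0$ vertices, carrying a two-valued pattern with $k$ pieces of equal size and orbit fraction at least $\theta_0$, for which the following holds. Along any sequence of these parameters with $n_0\to\infty$, the edge lasso is sparsistent if*
$$\delta/\sigma=\omega\big(r(n_0,k,\theta_0)\big).$$

## 6 Discussion

The edge lasso can locate, at polynomially small SNR, boundaries that the graph does not reveal. On edge-transitive graphs its best exponent for two-valued signals is $1/3$. To recover such a signal at the oracle exponent $1/2$, it needs some boundary edge whose orbit contains at most a fraction $n^{-1/2+o(1)}$ of the edges.

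This limit belongs to the estimator. The hypercube is edge-transitive, and its $2\log_2n$ coordinate half-cubes differ pairwise on at least $n/2$ vertices. By a union bound, maximum likelihood over this family succeeds at SNR $\omega(\sqrt{(\log\log n)/n})$, far below the bound of Corollary 5.2(a).

Our results have three limitations. First, for signals with more than two values, Theorem 5.1 bounds the range of the signal and does not bound its smallest jump. Second, for $\theta>1/2$ we have proved sharpness only when $k=2$. Third, on a graph with no symmetry, $\theta=1/|E|$ and the theorem reduces to the oracle bound. It would be interesting to know whether the barrier persists without automorphisms, assuming only a distribution on recoverable signals under which all edges are equally likely to lie on the boundary.

## 7 Supplementary Material

We use throughout that $\|\epsilon\|_\infty\le2\sigma\sqrt{\log n}$ with probability at least $1-2/n$.

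*Proof of Lemma 5.3.* Let $s_A=1$ on the high pieces and $s_A=-1$ on the low pieces. Define $\hat\beta=\beta_A+\bar\epsilon_A-s_A\delta/4$ on $A$. By (18), $\hat\beta>\delta/2$ on the high pieces and $\hat\beta<\delta/2$ on the low pieces. So $D\hat\beta$ has the correct signs, and it suffices to construct a flow satisfying (4). Note that $\lambda q=\delta L/8$.

For $0\le t\le L$, send
$$s_A\Big(\frac{2t}L-1\Big)+\frac{W_t(x)}{\lambda q}$$
along each edge from $(t,x,i)$ to $(t+1,x,i')$. By (18), this has absolute value at most one, and $W_0=W_L=0$. The definitions from adjacent pieces agree on their common edges, where one unit flows from the high piece to the low piece.

For $v=(t,x,i)$, put $\zeta_v=\epsilon_v-\xi_t(x)$. From $v$ to a neighbor $v'=(t,x',i')$ in the same layer, send
$$\frac1{\lambda q}\Big(\varphi_t(x,x')+\frac{\zeta_v-\zeta_{v'}}{d_H}\Big).$$
By (19), this also has absolute value at most one.

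The values $\zeta_{(t,x',i')}$ sum to zero over $i'$. Hence $\lambda$ times the total divergence at $v$ is
$$s_A\delta/4+W_t(x)-W_{t-1}(x)+\operatorname{div}\varphi_t(x)+\zeta_v.$$
By (17), this equals $s_A\delta/4+\epsilon_v-\bar\epsilon_A=y_v-\hat\beta_v$. □

**Lemma 7.1.** *Let $\bar\xi_t$ be the average of $\xi_t$ over $V(H)$, and take the constant functions $W_t=\sum_{s\le t}(\bar\xi_s-\bar\epsilon_A)$. Then (17) reduces to $\operatorname{div}\varphi_t=\xi_t-\bar\xi_t$. If $\delta^2bq/\sigma^2=\omega(\log k)$, then (18) holds in all pieces with probability tending to one.*

*Proof.* The first claim is immediate. The variance of $\bar\epsilon_A$ is $\sigma^2/(Lbq)$, and that of $W_t$ is at most $\sigma^2\min\{t,L-t\}/(bq)$. With $\chi=\delta^2bq/(32\sigma^2)$, the probability that (18) fails in some piece is at most
$$k\Big(2\exp(-\chi L)+4\sum_{t\ge1}\exp(-\chi t)\Big)\le\frac{6k}{\exp(\chi)-1}\to0.\qquad\square$$

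*Proof of Theorem 5.4(a).* Here $n=N^3$ and $b=N^2$, so Lemma 7.1 applies. Let $D_H$ be an incidence matrix of $H$, and let $\mathcal L=D_H^\top D_H$. The flow $\varphi_t=D_H\mathcal L^\dagger\xi_t$ has divergence $\xi_t-\bar\xi_t$. Since $H$ is edge-transitive, each of its $2N^2$ coordinates has variance $\sigma^2\operatorname{tr}(\mathcal L^\dagger)/(2N^2)$.

The eigenvalues of $\mathcal L$ are
$$4\sin^2(\pi i/N)+4\sin^2(\pi j/N)\ge16(i^2+j^2)/N^2,\qquad-N/2<i,j\le N/2.$$
The variance is therefore $O(\sigma^2\log N)$. This is the periodic version of a calculation in [4]. By a union bound over all layers and edges, the left side of (19) is $O(\sigma\log n)$ with probability tending to one. The right side is $\delta N/16=\omega(\sigma\log n)$. □

*Proof of Theorem 5.4(b).* Here $L=N/2$, and $n=N^2q$ has order $N^3/\log N$. The hypothesis gives
$$\delta L=\omega\big(\sigma\sqrt{\log n}\big),\qquad\chi:=\delta^2Nq/\sigma^2\to\infty.$$
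Routing each layer separately would lose a logarithmic factor. We avoid this by using the extra room that (18) allows deep inside a piece. There are only two pieces, so it suffices to treat one.

Let $j_t$ be the largest power of two not exceeding $\sqrt{\min\{t,L+1-t\}}$. Divide $V(H)=\{1,\dots,N\}$ into $j_t$ consecutive arcs of equal length, and let $\Pi_t$ average over these arcs. Put
$$R_t=\Pi_t\xi_t,\qquad\bar R=\frac1L\sum_{t=1}^LR_t,\qquad W_t=\sum_{s\le t}(R_s-\bar R),$$
$$\varphi_t(x,x+1)=\sum_{x'\le x}(\xi_t-R_t)(x')+\sum_{x'\le x}\big(\bar R(x')-\bar\epsilon_A\big).\tag{20}$$
Both sums in (20) vanish at $x=N$, so (17) holds.

*Condition (18).* For $1\le t\le L/2$, the function $\sum_{s\le t}R_s$ is constant on each of $j_t\le\sqrt t$ arcs. Each of its values has variance at most $\sigma^2t^{3/2}/(Nq)$. Hence
$$\mathbb P\Big\{\Big\|\sum_{s\le t}R_s\Big\|_\infty>\frac{\delta t}8\Big\}\le2\sqrt t\,\exp(-\chi\sqrt t/128).$$
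The sum of these bounds over $t\ge1$ tends to zero. The same estimates hold for sums over the last $t$ layers.

Outside these exceptional events, taking $t=L/2$ at both ends gives $\|\bar R\|_\infty\le\delta/8$. Since $\bar\epsilon_A$ is the average of $\bar R$, we get $|\bar\epsilon_A|\le\delta/8$. The definition of $W_t$ and the identity $W_t=-\sum_{s>t}(R_s-\bar R)$ then give the rest of (18).

*Condition (19).* The first sum in (20) vanishes at the end of each arc. Within an arc, its absolute value is at most twice the largest absolute partial sum of $\xi_t$ along that arc. The full sum along the arc has variance $\sigma^2N/(j_tq)$. By Lévy's maximal inequality, some partial sum exceeds $\delta L/64$ in absolute value with probability at most $4\exp(-c\chi j_t)$. Summing over arcs and layers gives at most
$$8\sum_{t\ge1}\sqrt t\,\exp(-c\chi\sqrt t/2)\to0.$$
So, with probability tending to one, the first sum is everywhere at most $\delta L/32$ in absolute value.

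Let $\Pi$ average over all of $V(H)$. The second sum in (20) equals
$$\frac1L\sum_{t=1}^L\big\langle(\Pi_t-\Pi)\mathbf 1_{\{1,\dots,x\}},\,\xi_t\big\rangle.$$
Each $\Pi_t-\Pi$ is an orthogonal projection, so the variance is at most $\sigma^2N/(Lq)\le2\sigma^2$. With probability tending to one, this sum is $O(\sigma\sqrt{\log n})=o(\delta L)$ uniformly in $x$. The same bound holds for $\|\epsilon\|_\infty$. This proves (19), and Lemma 5.3 applies. □

*Proof of Theorem 5.5.* Put $\mu=r(n_0,k,\theta_0)$, $\bar n=n_0/k$ and $m_0=\max\{1,(\log k)/\mu^2\}$. The first term of (1) gives $m_0\le\bar n$. Choose
$$b=\max\big\{3,\lceil\min\{m_0,1/\theta_0\}\rceil\big\},\qquad q=\lceil m_0/b\rceil,\qquad L=\lceil2\bar n/m_0\rceil.$$
Let $H$ be the complete graph on $b$ vertices, and take the striped signal on $G(kL,H,q)$.

This graph is vertex-transitive. Since $m_0\le bq\le4m_0$ and $2\bar n/m_0\le L\le3\bar n/m_0$, it has between $2n_0$ and $12n_0$ vertices. All edges between layers lie in one orbit, and they form a fraction $2/(b+1)$ of the edges. Since $\theta_0\le1/2$, we have $b+1\le2/\theta_0$, and so $\theta\ge\theta_0$.

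We have $\mu^2bq\ge\log k$, so Lemma 7.1 applies. Take $\varphi_t(x,x')=(\xi_t(x)-\xi_t(x'))/b$, which has divergence $\xi_t-\bar\xi_t$. The left side of (19) is then at most $6\|\epsilon\|_\infty/(b-1)$. Since $\delta/\sigma=\omega(\mu)$, it remains only to check that $\mu Lb\ge\sqrt{\log n_0}$.

Our choices give
$$\mu Lb\ge2\min\Big\{\mu\bar n,\ \frac{\mu^3\bar n}{\theta_0\log k}\Big\}.$$
The second entry is at least $\sqrt{\log n_0}$, by the second term of (1). The first is at least $\sqrt{\bar n\log k}\ge\sqrt{(\log n_0)/2}$, because $\log n_0=\log k+\log\bar n\le2\bar n\log k$. Thus (19) holds with probability tending to one, and Lemma 5.3 completes the proof. □
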